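# ON OPTIMAL TRIANGLE INCIDENCES WHEN THE PRINCIPAL AXES ARE UNKNOWN

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex quadratic with known eigenvalues $\lambda_1\ge\lambda_2$ but unknown principal axes is to be interpolated linearly on a triangulation of $N$ given points in the plane. The criterion is the worst-case maximum error. If every orientation is possible, some optimal triangulation is shown to contain a minimum spanning tree, and one can be found with $O(N^3)$ arithmetic operations and comparisons of triangle errors. The same method minimizes the largest triangle perimeter. If instead the orientation is one of three equally spaced directions, and $\lambda_1>7\lambda_2/3>0$, the problem is shown to be NP-hard, even to approximate within some constant factor greater than one.

**Key words.** optimal triangulation, interpolation error, minimum spanning tree, NP-hardness

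**AMS subject classifications.** 65D05, 68U05, 68Q17

## 1. Introduction

In this paper, we ask how a given set of points should be triangulated for interpolation of a convex quadratic whose curvatures are known but whose principal directions are not. D'Azevedo and Simpson [5] showed that for a known quadratic the maximum error is minimized by rescaling along the principal axes and taking the Delaunay triangulation. Without the axes there is no such rescaling, and one triangulation must serve several quadratics. We establish that the problem can be solved in polynomial time if nothing is known about the axes, and that it can be NP-hard if they are known up to three possibilities.

The result of [5] was extended to $L_p$ errors by Rippa [11] and to higher dimensions by Rajan [10]. By Waldron's sharp bound [14], the Delaunay triangulation is also optimal in the worst case when only the spectral norm of the Hessian is bounded. In all these settings a single quadratic determines the answer.

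The closest earlier work is that of Edelsbrunner and Tan [6]. They minimize the longest edge in $O(N^2)$ time by proving that some optimal triangulation contains the relative neighborhood graph. We adopt their subgraph strategy, and show that the smaller minimum spanning tree serves a whole class of criteria. This class contains the longest edge, the smallest enclosing circle, and our interpolation error. It also contains the perimeter, for which we have found no earlier polynomial algorithm. Other criteria are treated by edge insertion in [2].

Known NP-hard triangulation problems include minimum weight [9], max-min length [7], and minimum error for arbitrary data supplied with the input [1]. In our hardness result the data are three fixed convex quadratics, each a rotation of the others.

In § 2, we show that the worst error over all orientations is monotone in the side lengths of a triangle. In § 3, we derive the algorithm (Theorem 1). In § 4, we prove hardness for three orientations (Theorem 2). Throughout,

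$$q_\theta(v)=\lambda_2|v|^2+(\lambda_1-\lambda_2)\langle u_\theta,v\rangle^2,\qquad u_\theta=(\cos\theta,\sin\theta),\quad \lambda_1\ge\lambda_2\ge0 .$$

We write $E_*(T)$ for the largest interpolation error of $q_\theta$ on a triangle $T$ over all $\theta$, and $E_3(T)$ for the largest over $\theta\in\{0,\pi/3,2\pi/3\}$. A triangulation of a point set covers its convex hull and uses every point. Its error is the largest error of its triangles.

**1.1. Example 1.** For $\lambda_2<\lambda_1<3\lambda_2$, neither the Delaunay nor the min-max length triangulation minimizes $E_*$ in general. Let $ABC$ be equilateral with side 1. Place $D$ beyond $AB$ on its perpendicular bisector, with $|CD|=h\in[1,2/\sqrt3]$. By the results of § 2, the diagonal $AB$ gives the error

$$e_0=\frac{(\lambda_1+3\lambda_2)^2}{48\lambda_2},\qquad \frac{\lambda_1}{4}<e_0<\frac{\lambda_1}{3}.$$

For $h$ slightly below $2/\sqrt3$, the Delaunay diagonal is $CD$, with error at least $\lambda_1h^2/4>e_0$. For $h=1$, the diagonal $CD$ gives triangles with sides $1,1,s$, where $s<1$. By (2.3) below, their error is at most $(1-s^2)\lambda_1/4+s^2e_0<e_0$. Hence for $h$ slightly above 1, the longer diagonal is the better one.

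**1.2. Example 2.** With three orientations, shortening a side can increase the error. Take $\lambda_1=100$ and $\lambda_2=1$, as in [5], and an isosceles triangle with unit legs and base perpendicular to $u_0$. By (A.1), a base of length 1 gives $E_3<18.9$, while a base of length $1/2$ gives $E_3>23.4$. This effect is the source of the hardness.

## 2. Error expressions for unknown orientation

Let $T$ have vertices $z_1,z_2,z_3$, possibly collinear or coincident, and longest side $D(T)$. Let $\bar z=\sum\alpha_iz_i$, where $\alpha_i\ge0$ and $\sum\alpha_i=1$. For a polynomial with quadratic part $q$, the interpolation error at $\bar z$ is

$$\sum_i\alpha_i\,q(z_i-\bar z)=\sum_{i<j}\alpha_i\alpha_j\,q(z_i-z_j).\tag{2.1}$$

Let $E_q(T)$ be its largest absolute value over $\alpha$. If $q$ is positive semidefinite, then $E_q$ is convex in each vertex, and $E_q(a,a,b)=q(a-b)/4\le E_q(a,b,c)$. It follows that a triangle contained in $T$ has error at most $E_q(T)$. Taking $u_\theta$ along the longest side gives

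$$E_*(T)\ge\lambda_1D(T)^2/4,\tag{2.2}$$

with equality when two vertices coincide.

**LEMMA 1.** *If each side of $T'$ is at least as long as the corresponding side of $T$, then $E_*(T)\le E_*(T')$.*

*Proof of Lemma 1.* Choose $\alpha$ and $u=u_\theta$ attaining $E_*(T)$. Put

$$x_i=\langle u,z_i-\bar z\rangle,\qquad \sigma=\sum\alpha_ix_i^2,\qquad w_i=\alpha_ix_i/\sqrt\sigma,$$

with $w=0$ if $\sigma=0$. Then $\sum w_i=0$. Let $\omega_{ij}=\lambda_2\alpha_i\alpha_j-(\lambda_1-\lambda_2)w_iw_j$. For any triangle $Y=(y_1,y_2,y_3)$, put $\bar y=\sum\alpha_iy_i$ and

$$L(Y)=\sum_{i<j}\omega_{ij}|y_i-y_j|^2=\lambda_2\sum\alpha_i|y_i-\bar y|^2+(\lambda_1-\lambda_2)\Big|\sum w_iy_i\Big|^2 .$$

If $u'$ is a unit vector along $\sum w_iy_i$, the Cauchy–Schwarz inequality gives

$$\Big|\sum w_iy_i\Big|^2\le\sum\alpha_i\langle u',y_i-\bar y\rangle^2 .$$

Also $\langle u,\sum w_iz_i\rangle=\sqrt\sigma$. Therefore $L$, which is linear in the squared side lengths, satisfies

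$$L(Y)\le E_*(Y)\ \text{ for all }Y,\qquad L(T)=E_*(T).\tag{2.3}$$

*Case 1.* All $\omega_{ij}\ge0$. Then $E_*(T)=L(T)\le L(T')\le E_*(T')$.

*Case 2.* Some coefficient, say $\omega_{12}$, is negative. Since $\sum w_i=0$, at most one product $w_iw_j$ is positive, so $\omega_{13},\omega_{23}\ge0$. Take $Y$ with $y_1=y_2$ and $|y_1-y_3|=D(T)$. By (2.2) and (2.3),

$$E_*(T)=L(T)\le L(Y)\le\lambda_1D(T)^2/4\le E_*(T').\qquad\square$$

**COROLLARY 1.** *If $\lambda_1\ge3\lambda_2$, then $E_*(T)=\lambda_1D(T)^2/4$. Otherwise*

$$E_*(T)\le\frac{(\lambda_1+3\lambda_2)^2}{48\lambda_2}D(T)^2,$$

*with equality for equilateral triangles.*

*Proof.* Compare $T$ with the equilateral triangle of side $D(T)$, whose error is computed in Appendix A, and use (2.2). $\square$

Thus [5] solves our problem for $\lambda_1=\lambda_2$, and by Corollary 1, [6] solves it for $\lambda_1\ge3\lambda_2$. Example 1 shows that every ratio in between needs another method.

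Indefinite forms add nothing new when all rotations are allowed. In principal coordinates, (2.1) is then a combination of two variances in $[0,D(T)^2/4]$ with coefficients of opposite signs. Its largest absolute value over all rotations is $D(T)^2/4$ times the largest absolute eigenvalue.

## 3. Minimum spanning tree

Let $P$ be a set of $N$ points, not all collinear, and let $M$ be a Euclidean minimum spanning tree of $P$. We recall two standard properties. The edges of $M$ do not cross and have no point of $P$ in their interiors. Deleting an edge $pq$ of $M$ divides $P$ into parts $P_p\ni p$ and $P_q\ni q$ such that

$$|ab|\ge|pq|\qquad\text{for all }a\in P_p,\ b\in P_q.\tag{3.1}$$

**3.1. Optimal incidence for unknown orientation.** Call a symmetric function $\mu$ of three points a *size* if

- (S1) $\mu$ is a nondecreasing function of the three side lengths;
- (S2) $\mu$ is convex in each vertex, and $\mu(a,a,b)\le\mu(a,b,c)$.

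The perimeter is a size, and by Lemma 1 so is $E_*$. A finite-valued supremum of sizes is a size. We use (S2) through the following consequence: if $S$ is a finite set of at least three points, every triangle in its convex hull has size at most that of some three distinct points of $S$.

**THEOREM 1.** *For every size $\mu$, some triangulation of $P$ that minimizes the largest size contains $M$. It can be found in $O(N^3)$ steps, where a comparison of two sizes counts as one step.*

We insert the edges of $M$ one at a time. Let $\mathcal T$ be a triangulation that lacks the edge $pq\in M$. Take $pq$ horizontal and of length 1. The edges of $\mathcal T$ crossing it, in order from $p$, are $a_1b_1,\dots,a_nb_n$, with $a_i$ below and $b_i$ above. Let $x_i$ be the crossing points, and put $a_0=p$ and $a_{n+1}=q$. The triangles crossed are $T_0,\dots,T_n$, where $T_{i-1}$ and $T_i$ share $a_ib_i$.

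**LEMMA 2.** *There is an index $m\in\{0,\dots,n\}$ such that*

$$|a_kq|\ge1\ \ (k\le m),\qquad |a_kp|\ge1\ \ (k>m),\qquad |a_ma_{m+1}|\ge1 .$$

*Proof of Lemma 2.* Let $i$ be the last index with $|a_ip|<1$, and $j$ the first with $|a_jq|<1$. By (3.1), $a_i\in P_p$ and $a_j\in P_q$. Hence $i\ne j$, $|a_iq|\ge1$, and $|a_jp|\ge1$.

Suppose $j<i$, so that both points are below $pq$. Apart from $p$, the triangle $pqa_j$ lies in the open unit disc about $q$, so it does not contain $a_i$. Likewise $pqa_i$ does not contain $a_j$. The four points therefore form a convex quadrilateral with side $pq$. The segments $a_jx_j$ and $a_ix_i$ do not cross, so the cyclic order is $p,a_j,a_i,q$. Comparing two opposite sides with the diagonals gives the contradiction

$$2\le|pa_j|+|qa_i|\le|pa_i|+|qa_j|<2 .$$

Thus $i<j$. Choose $m$ with $i\le m<j$, $a_m\in P_p$, and $a_{m+1}\in P_q$. The first two assertions follow from the choice of $i$ and $j$, and the third from (3.1). $\square$

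**LEMMA 3.** *There is a triangulation that contains $pq$ and every edge of $\mathcal T$ not crossing $pq$, and whose largest size is at most that of $\mathcal T$.*

*Proof of Lemma 3.* Suppose $|aq|\ge1$ and the segment $az$ meets $pq$ at $y$. Then

$$|pz|\le|pq|-|yq|+|yz|\le|aq|-|yq|+|yz|\le|az|.\tag{3.2}$$

We retriangulate above $pq$. The region below is treated in the same way, with Lemma 2 applied to the $b_i$. Let $U_i$ be the part of $T_i$ on or above $pq$.

For $i=1,\dots,m$, we divide $U_0\cup\dots\cup U_{i-1}$ into finished triangles with vertices in $P$ and one simple polygon $W_i$. This polygon will lie in the triangle $px_ib_i$, have sides $px_i$ and $x_ib_i$, and have all vertices except $x_i$ in $P$. Start with $W_1=U_0$. For $i<m$, the polygons $W_i$ and $U_i$ lie on opposite sides of their common side $x_ib_i$, so their union $\Pi$ is a simple polygon.

*Case 1.* If $b_{i+1}=b_i$, take $W_{i+1}=\Pi$.

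*Case 2.* Otherwise $T_i=a_ib_ib_{i+1}$. The vertex $x_{i+1}$ of $\Pi$ is convex, with neighbors $p$ and $b_{i+1}$. The shortest path in $\Pi$ between these neighbors lies in the triangle $px_{i+1}b_{i+1}$. Cut along this path, and let $W_{i+1}$ be the piece containing $x_{i+1}$. The other pieces have their vertices in $P$; triangulate them arbitrarily.

The new triangles lie in the convex hull of $\{p\}\cup U_i$. Any three points of $U_i$ have size at most $\mu(T_i)$. For $y,z\in U_i$, Lemma 2, (3.2), and (S1) give

$$\mu(p,y,z)\le\mu(a_i,y,z)\le\mu(T_i).$$

By (S2), each new triangle has size at most $\mu(T_i)$.

Apply the same procedure from $q$ to $U_n,\dots,U_{m+1}$. Since $a_m\ne a_{m+1}$, we have $T_m=a_ma_{m+1}b$ for a single vertex $b$ above $pq$. The two remaining polygons (one is absent if $m=0$ or $m=n$) join with $U_m$ to form a simple polygon in the triangle $pqb$, with all vertices in $P$. By Lemma 2, (3.2), and its counterpart for $q$,

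$$|pq|\le|a_ma_{m+1}|,\qquad|pb|\le|a_mb|,\qquad|qb|\le|a_{m+1}b| .$$

Hence $\mu(p,q,b)\le\mu(T_m)$, and this polygon too may be triangulated arbitrarily.

If a point of $P$ lies inside a side of a new triangle, split the triangle there; by (S2), no size increases. Pieces were joined only across edges that cross $pq$, so all other edges survive. $\square$

*Proof of Theorem 1.* Start from an optimal triangulation and apply Lemma 3 to each missing edge of $M$. These edges do not cross, so none is lost once present. The result is optimal and contains $M$.

The edges of $M$ and of the convex hull form a connected plane graph on $P$. Its bounded faces are simply connected polygonal regions, with $O(N)$ sides in total. Each can be triangulated optimally and independently by the cubic-time dynamic program for polygons [8], [6], with maxima in place of sums. $\square$

**COROLLARY 2.** *Each of the following can be minimized over the triangulations of $P$ in $O(N^3)$ such steps: the error $E_*$; the worst error over any bounded, rotation-invariant family of quadratic forms; and the largest triangle perimeter.*

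For the perimeter, and for $E_*$ with rational eigenvalues, a comparison of two sizes is a first-order statement over the reals with bounded degree and a bounded number of variables. For rational points these two algorithms therefore take polynomial time in the bit model as well [3].

## 4. Three orientations

**THEOREM 2.** *Fix $\lambda_1>7\lambda_2/3>0$. There is a constant $\rho>1$ such that it is NP-hard to find a triangulation whose error $E_3$ is within a factor $\rho$ of the minimum. This holds for points with integer coordinates bounded by a polynomial in $N$.*

The point set will consist of small clusters at the vertices of a triangular lattice. In each lattice triangle used to encode a formula, only two or three choices of vertices will have acceptable error. Certain choices in adjacent triangles will overlap, and these overlaps express the logical constraints.

**4.1. Nearly equilateral triangles.** Tile the plane by unit equilateral triangles, called *cells*, with sides perpendicular to $u_0,u_{\pi/3},u_{2\pi/3}$. Color the cells black and white so that adjacent cells differ. An *offset* $\xi$ at a lattice point $v$ stands for the point $v+\varepsilon\xi$, where $\varepsilon>0$ is a small constant chosen last.

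Take one bounded offset at each corner of a cell. Write the side lengths of the resulting triangle $T$, up to $O(\varepsilon^2)$, as

$$1+\varepsilon(a-\tfrac32),\qquad 1+\varepsilon(b-\tfrac32),\qquad 1+\varepsilon(c-\tfrac32).$$

Appendix A shows that

$$E_3(T)=E_1+\gamma\varepsilon\Phi+O(\varepsilon^2),\qquad \Phi=\max(a+b-tc,\ b+c-ta,\ c+a-tb),\tag{4.1}$$

where $\gamma>0$ and

$$t=\frac{3\lambda_1-7\lambda_2}{2(3\lambda_1-\lambda_2)}\in(0,\tfrac12),\qquad E_0=\frac{(3\lambda_1+\lambda_2)^2}{48\lambda_1},\qquad E_1=E_0-\tfrac32(2-t)\gamma\varepsilon .$$

We need two facts.

- (F1) If $\Phi\le0$ and $a+b+c\ge0$, then $a=b=c=0$.
- (F2) If $\Phi\le0$ and two of $a,b,c$ are nonnegative, then $a=b=c=0$.

For (F1), the three terms of $\Phi$ sum to $(2-t)(a+b+c)$. They must therefore all vanish, which forces $a=b=c=0$. For (F2), $a,b\ge0$ implies $tc\ge a+b\ge0$, and (F1) applies.

**4.2. Poses.** A *pose* of a cell will be a designated triple of offsets with $a=b=c=0$. At a corner of the cell, let $e$ and $g$ be the unit vectors along its sides. The *central pose* uses $(e+g)/2$ at every corner.

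An offset that is a unit vector along a lattice edge is a *hinge*. A *pinwheel* of a cell $ABC$ uses the hinge at $A$ on $AB$, at $B$ on $BC$, and at $C$ on $CA$. Each cell has two pinwheels, one for each cyclic order. Give a hinge the sign $+$ if it belongs to the counterclockwise pinwheel of its black cell, and $-$ otherwise. Every cell then has one pinwheel of $+$ hinges and one of $-$ hinges.

Near a hinge $e$ of a cell, give the offset $e+\zeta$ the coordinates

$$(r,s)=(-\langle\zeta,e\rangle,\ -\langle\zeta,g\rangle).$$

It lies strictly inside the cell when $s<r/2$. In the cell across $e$, the second side vector is $e-g$, so the same offset has coordinates

$$(r,\ r-s).\tag{4.2}$$

For a triple near the pinwheel labeled above,

$$a=r_B+s_C,\qquad b=r_C+s_A,\qquad c=r_A+s_B.\tag{4.3}$$

Put $\kappa=t/2$ and let $\delta>0$ be small. To *split* the pinwheel at $A$ and $B$ is to replace it by the following two poses.

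| | at $A$ | at $B$ | at $C$ |
|---|---|---|---|
| held at $A$ | $(0,0)$ | $(\kappa\delta,0)$ | $(0,-\kappa\delta)$ |
| held at $B$ | $(0,-\delta)$ | $(0,0)$ | $(\delta,0)$ |

Both have $a=b=c=0$. Each has one corner at a hinge and the other two strictly inside the cell. By cyclic relabeling, a pinwheel can be split at any two of its corners.

**4.3. Construction.** Satisfiability is NP-complete for formulas with a planar variable–clause incidence graph, two or three literals per clause, and at most three occurrences per variable [4].

Draw a subdivision of this graph as an induced subgraph of the adjacency graph of the cells, with variables and clauses at black cells. A drawing of polynomial size is obtained by enlarging an orthogonal grid drawing [13] by a constant factor and following each edge with a path of cells. Black cells of the drawing are *nodes*, white ones are *links*, and all other cells are *blank*. Each link is adjacent to two nodes and one blank cell.

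Give the links signs that alternate along each path. The link next to a variable has sign $-$ for a positive literal and $+$ for a negative one.

We arrange that the links next to a clause do not all have the same sign. To reverse the last sign of a path, take three consecutive cells around a lattice point, in a straight stretch away from the rest of the drawing. Replace the middle cell by the other three cells around that point. This adds one link and keeps the subgraph induced.

Now assign poses as follows.

1. A blank cell has its central pose.
2. A node has its two pinwheels, with one exception. At a clause with three links, the pinwheel of the majority sign is split at the hinges facing the two links of that sign.
3. A link has the pinwheel of its own sign, split at the hinges facing its two nodes. We call these two hinges its *ports*.
4. Each pose of a link is then translated so that its held corner moves from $(0,0)$ to $(0,\kappa^j\eta)$. Here $0<\eta\ll\delta$, and $j\in\{0,1,2\}$ numbers the direction of the lattice edge carrying that hinge. This *pushed* corner lies just inside the adjacent node.

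Take a large lattice triangle containing the drawing, such that all cells touching its boundary are blank. The set $P$ consists of its lattice points and the corners of all poses of its cells. Only finitely many offsets and local configurations occur, independently of the formula.

**LEMMA 4.** *The constants $\delta$ and $\eta$ can be chosen, depending only on $t$, so that the following holds for every node or link $K$. A triple of points of $P$, one at each corner of $K$, has $\Phi\le0$ only if it is a pose of $K$.*

*Proof of Lemma 4.* We introduce the parameters in turn. By finiteness and continuity, a triple with $\Phi>0$ at one step keeps $\Phi>0$ if the next parameter is small enough.

*Step 1: $\delta=\eta=0$.* Every offset is zero, a hinge, or the midpoint of two consecutive hinges. Its contribution to $a+b+c$ is $\frac32-\langle\xi,e+g\rangle\ge0$, with equality only for $\xi=(1-h)e+hg$, $h\in\{0,\frac12,1\}$.

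By (F1), $\Phi\le0$ forces equality at all three corners, and $a=b=c=0$. With the vectors $e$ chosen cyclically, $c=(h_A-h_B)/2$, and similarly for $a$ and $b$. Thus the triple is a pinwheel or the central pose.

The offsets of the central pose are absent, since $K$ is not blank. For a link, the pinwheel of the opposite sign is also unavailable, because no point lies at its hinge facing the blank cell. Only the pinwheels assigned to $K$, whole or split, remain.

*Step 2: $\delta>0$, $\eta=0$.* By (4.2), every point that a neighbor contributes near a hinge of $K$ has $r,s\ge0$ in the coordinates of $K$. Near a whole pinwheel, (4.3) and (F1) therefore force all coordinates to vanish.

Near a split pinwheel, the only points at $C$ are $(\delta,0)$ and $(0,-\kappa\delta)$, because the cell across $CA$ is blank or is a link of the opposite sign. All points at $A$ and $B$ have $r,s\ge0$, except $(0,-\delta)$ at $A$. In particular $c\ge0$. If the triple uses both $(0,-\delta)$ at $A$ and $(0,-\kappa\delta)$ at $C$, then

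$$\Phi\ge c+a-tb\ge(t-\kappa)\delta>0 .$$

Otherwise $b\ge0$, and (F2) gives $a=b=c=0$. By (4.3), $r_A=s_B=0$, $s_A=-r_C$, and $r_B=-s_C$. The two choices at $C$ now give exactly the two poses.

*Step 3: $\eta>0$.* The point at each port separates into the hinge, which belongs to the node, and the pushed corner, which belongs to the link. It remains to exclude a pose of $K$ in which one or more corners are replaced by these neighboring copies.

By (4.2), each replacement lowers $s$ by $\kappa^j\eta$ and leaves $r$ unchanged. Different corners shorten different sides and have different exponents $j$. If the largest decrease is $d$, the others total at most $(\kappa+\kappa^2)d$. Hence

$$\Phi\ge(t-\kappa-\kappa^2)d>0.\qquad\square$$

A pose of a node *occupies* an adjacent link if it has a corner at that link's port. It *conflicts* with the pose of the link held at that port.

**LEMMA 5.** *One pose can be chosen for each cell without conflict if and only if the formula is satisfiable.*

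*Proof of Lemma 5.* A link has an available pose exactly when its two nodes do not both occupy it. Read the $+$ pinwheel of a variable as true. The variable then occupies the first link of a path exactly when the corresponding literal is false. Every other node has one pose for each adjacent link, and that pose occupies only this link.

In a choice without conflict, each clause occupies the last link of some path. Every intermediate node on this path must then occupy its link nearer the variable. So the variable does not occupy the first link, and the literal is true.

Conversely, take a satisfying assignment. Let intermediate nodes occupy the link nearer the variable on paths with true literals, and the link nearer the clause on the other paths. Let each clause occupy the last link of a path with a true literal. No link is occupied twice. $\square$

*Proof of Theorem 2.* All constants below are independent of the formula.

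*Case 1. The formula is satisfiable.* Choose poses without conflict. Let cells $K,K'$ share a lattice edge, with unit normal $\nu$ pointing into $K$. Let $\xi,\xi'$ be their chosen offsets at either end. We claim that

$$\langle\xi,\nu\rangle>\langle\xi',\nu\rangle,\tag{4.4}$$

and that $\xi,\xi'$ occur around the lattice point in the same order as their cells, at an angle strictly between $0$ and $\pi$.

Indeed, every corner except a pushed one lies in its own closed cell. Only nodes have corners on lattice edges, and no two nodes are adjacent. Where a link's corner is pushed across an edge by $O(\eta)$, the node's corner is not at the hinge, so its offset is at least a constant times $\delta$ away from that edge. The claim follows since $\eta\ll\delta$.

Form three kinds of triangles:

- the chosen poses;
- two triangles in the thin quadrilateral between the poses along each lattice edge, using the lattice edge itself as one side on the boundary;
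- the triangles joining each lattice point to consecutive chosen corners around it.

Combinatorially these form a triangulated disc. By the claim, all are positively oriented for small $\varepsilon$. In particular, each thin triangle has signed area $\varepsilon/2$ times a difference in (4.4), up to $O(\varepsilon^2)$. The boundary of the disc traverses the hull once. Counting winding numbers shows that the triangles tile the hull.

The poses have error $E_1+O(\varepsilon^2)$. Every other triangle lies within $O(\varepsilon)$ of a lattice edge, so its error is at most $(3\lambda_1+\lambda_2)/16+O(\varepsilon)$. This is less than $E_1$ for small $\varepsilon$, because $\lambda_2>0$. Insert the unused points of $P$ by subdivision, which does not increase the error. The resulting triangulation has error at most $E_1+O(\varepsilon^2)$.

*Case 2. The formula is not satisfiable.* Let $\Phi_0>0$ be the least positive value of $\Phi$ over all local configurations. Suppose that a triangulation has error less than $E_1+\gamma\varepsilon\Phi_0/2$.

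The mean of the three forms at a vector $v$ is $(\lambda_1+\lambda_2)|v|^2/2$. An edge between clusters at lattice distance $\sqrt3$ or more would therefore have error at least $3(\lambda_1+\lambda_2)/8-O(\varepsilon)$. This is too large, since $E_0\le\lambda_1/3$. Hence every edge joins equal or adjacent clusters.

The triangle covering the centroid of a cell must then have one vertex at each corner of that cell. For a node or link, (4.1) and Lemma 4 show that this triangle is a pose. By Lemma 5, two of these poses conflict.

Measure heights from their common lattice edge, positively toward the node. At the port, the link's offset has positive height and the node's has height zero. At the other end, the link's offset has negative height and the node's has positive height. Their sides along this edge therefore cross for small $\varepsilon$, a contradiction.

Now fix $\varepsilon$ small enough that the bounds in the two cases are separated by a factor greater than one. The arguments remain valid if each point is moved by at most $\varepsilon^2$, provided the boundary lattice points remain in convex position. Move those points slightly outward onto three parabolic arcs, and round all points to a grid of inverse polynomial spacing, fine enough to preserve strict convexity. Scaling gives polynomially bounded integer coordinates and preserves the ratio of errors. $\square$

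The constant $\rho$ must be less than $4/3$ unless P = NP. For any finite family of positive definite forms, $\|v\|=\max_q q(v)^{1/2}$ is a norm. By (2.1), the worst error on a triangle lies between $1/4$ and $1/3$ of the square of its longest side in this norm. The algorithm of [6] applies to arbitrary norms, and so gives a $4/3$-approximation.

The pinwheels of one sign form the twisted kagome pattern familiar from lattice mechanics [12]. We have not determined the complexity for two general convex quadratics, or for three orientations with $1<\lambda_1/\lambda_2\le7/3$.

## Appendix A

**The error $E_*$ of the unit equilateral triangle.** The matrix $\sum\alpha_i(z_i-\bar z)(z_i-\bar z)^t$ has trace $S=\sum_{i<j}\alpha_i\alpha_j$ and determinant $\frac34\alpha_1\alpha_2\alpha_3$. If its eigenvalues are $\sigma_1\ge\sigma_2$, the maximum of (2.1) over orientations is $\lambda_1\sigma_1+\lambda_2\sigma_2$. For fixed $S$, this is largest when $\alpha_1\alpha_2\alpha_3$ is least.

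The $\alpha_i$ are the roots of $x^3-x^2+Sx=\alpha_1\alpha_2\alpha_3$. The right side can be lowered until the smallest root vanishes or the two larger roots coincide. In the first case the error is at most $\lambda_1/4$. In the second, $\alpha=(x,x,1-2x)$ with $\frac13\le x\le\frac12$, and the error is

$$\tfrac12\lambda_1x+\tfrac32\lambda_2x(1-2x).$$

If $\lambda_1\ge3\lambda_2$, the maximum is $\lambda_1/4$, at $x=\frac12$. Otherwise it is $(\lambda_1+3\lambda_2)^2/(48\lambda_2)$, at $x=(\lambda_1+3\lambda_2)/(12\lambda_2)$.

**Derivation of (4.1).** Choose coordinates in which the cell has a horizontal base and one of the three forms is $q=\lambda_2x^2+\lambda_1y^2$. In the rescaled plane the cell is acute. For nearby triangles, $E_q$ is therefore the squared circumradius in that plane [5], a smooth function of the three side lengths and the inclination of the base.

By reflection symmetry, the derivative in the inclination vanishes at the cell, and the derivatives in the two legs are equal. It thus suffices to consider an isosceles triangle with legs $\ell$ and horizontal base $\beta$, for which

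$$E_q=\frac{(\lambda_2\beta^2/4+\lambda_1h^2)^2}{4\lambda_1h^2},\qquad h^2=\ell^2-\beta^2/4.\tag{A.1}$$

At $\ell=\beta=1$ this equals $E_0$, and

$$\frac{dE_q}{E_0}=\frac{8(3\lambda_1-\lambda_2)\,d\ell-2(3\lambda_1-7\lambda_2)\,d\beta}{3(3\lambda_1+\lambda_2)} .$$

Thus $dE_q=\gamma(2\,d\ell-t\,d\beta)$, with

$$\gamma=\frac{4E_0(3\lambda_1-\lambda_2)}{3(3\lambda_1+\lambda_2)} .$$

Each side of the cell is the base for one of the three forms. Taking the maximum gives (4.1).
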